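\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IF}{\mathcal{I}_{\mathrm{F}}}
\newcommand{\IB}{\mathcal{I}_{\mathrm{B}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\proofpart}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip\noindent}

\title{Projective Splitting with Forward Steps:\\
A Short Proof of Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the theorem of Johnstone and Eckstein that asynchronous
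block-iterative projective splitting converges weakly when Lipschitz operators
are processed by two forward steps and the others by inexact backward steps.
We prove the full theorem from one inequality shared by both kinds of step.
Evaluating each separator at the projected point, instead of the current
iterate, shows that the primal and dual residuals vanish, with no bound needed
on the separators or on the points that define them. The same inequality then
identifies the weak limit. The only result we take from monotone operator
theory is the existence of resolvents. The proof also removes the hypothesis
that the errors are bounded, covers the backtracking variant, and shows that
the residuals are square summable.
\end{abstract}

\section{Introduction}

Given real Hilbert spaces $\cH_0,\dots,\cH_n$ with $\cH_n=\cH_0$, we seek
$z\in\cH_0$ satisfying
\begin{equation}\label{prob}
0\in\sum_{i=1}^{n-1}G_i^*T_i(G_iz)+T_n(z),
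\end{equation}
where each $T_i$ is maximal monotone on $\cH_i$, some of the $T_i$ are
Lipschitz continuous, and each $G_i:\cH_0\to\cH_i$ is a bounded linear map.
The standard example is the optimality condition for minimizing a sum of convex
functions composed with linear maps, some of the functions being smooth.

\emph{Projective splitting} solves \eqref{prob} by choosing a point in the
graph of each $T_i$, forming from these points a halfspace that contains all
primal-dual solutions, and projecting onto it. The approach is due to Eckstein
and Svaiter \cite{ES08,ES09}. Linear compositions were added in \cite{ACS14},
and block-iterative and asynchronous operation in \cite{CE18}; see also
\cite{E17}. Those methods find the graph points with resolvents. Johnstone and
Eckstein \cite{JE} showed that two forward steps can replace the resolvent of a
Lipschitz operator, and they point to \cite{TV15} for a similar synchronous
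scheme. Their main result \cite[Theorem~1]{JE} is the weak convergence of the
resulting algorithm. Its proof uses thirteen lemmas, takes several arguments
from \cite{E17}, and ends with the closedness principle
\cite[Proposition~2.4]{ACS14}.

Later work has organized such results around the warped resolvents of B\`ui and
Combettes \cite{BC20} and the related method of Giselsson \cite{G21}; see the
survey \cite{C24}. The closest analysis to ours in scope is that of B\`ui
\cite{B21}, who deduces from \cite[Theorem~4.2]{BC20} the convergence of the
asynchronous method with inexact backward steps. Forward steps are handled in a
similar way in \cite{BC21}, for a different algorithm. This route requires a
maximal monotone primal-dual operator, a sequence of strongly monotone kernels,
and auxiliary points obtained by inverting the kernels. To accommodate relative
errors, \cite{B21} also assumes them bounded, proves that the graph points and
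the normals of the cuts are bounded, and then makes two limit arguments. More
recently, Marcavillaca and Rold\'an \cite{MR26} have treated relative errors in
warped resolvents without delays, and Madariaga \cite{M26} has treated the
asynchronous backward-step method with summable errors, again by first bounding
the cuts. Here we give a direct proof of the theorem of \cite{JE} that needs
none of these constructions or bounds.

\subsection{Intuition: the basic idea}

A step on an operator takes an input $(\theta,\omega)$ to a point $(x,y)$ of
its graph. For forward and backward steps alike, the residual
$(a,b)=(\theta-x,\,y-\omega)$ lies in a cone
\begin{equation}\label{cone}
\ip{a}{b}\geq c\,\big(\|a\|^2+\|b\|^2\big),\qquad c>0.
\end{equation}
This remains true when the residuals of all the operators are stacked into one
pair of vectors, even if their inputs come from different iterations.

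Now measure the residual of the same graph points from the projection
$\hat p^k$ of the current iterate onto the separating halfspace, and call the
result $(a',b')$. To say that $\hat p^k$ lies in the halfspace is exactly to
say that
\begin{equation}\label{cone2}
\ip{a'}{b'}\leq0.
\end{equation}
The cones \eqref{cone} and \eqref{cone2} are separated by a positive angle. In
the plane, the first is a double wedge around the diagonal and the second is
the union of the second and fourth quadrants. A point of one can therefore be
near a point of the other only if both are near the origin. But
$(a',b')-(a,b)$ is controlled by the distance traveled in the last few
iterations, and this distance tends to zero in a relaxed projection method. So
both residuals tend to zero.

\subsection{Summary of Contributions}

We prove \cite[Theorem~1]{JE} in its full generality: arbitrary real Hilbert
spaces, block activation, delays, relaxation, variable stepsizes and relative
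errors. Numbered references to \cite{JE} follow its arXiv version. There are
three simplifications.
\begin{enumerate}
\item Inequality \eqref{cone} treats both kinds of step and both components of
the residual together. It replaces the two lower bounds of
\cite[Lemmas~12 and~13]{JE} and the two limit arguments built on them.
\item Comparing \eqref{cone} with \eqref{cone2} takes one line, namely
\eqref{key} below. It replaces the comparison of delayed and current separator
values \cite[Lemma~10]{JE} and the gradient bound \cite[Lemma~11]{JE}. As a
result, the errors need not be assumed bounded.
\item Applying \eqref{cone} to a step taken from a weak cluster point shows
that this point is a solution. We need no imported closedness principle, no
maximality theorem for sums, products or continuous operators, and no proof
that the solution set is closed and convex.
\end{enumerate}

Several ingredients are known. The precise form of \eqref{cone} in
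Lemma~\ref{lem:step} is a rewriting of the relative error criterion of Solodov
and Svaiter \cite{SS01}, which has been used for synchronous projective
splitting in \cite{Ma17,AGM20}. Viewing forward steps as inexact proximal steps
goes back to \cite{SS99} and appears for projective splitting in \cite{ANM25}.
The proof of \cite[Theorem~4.2]{BC20} avoids a gradient bound by normalizing
the cut, and our evaluation at $\hat p^k$ is a relative of that device. Using
orthogonality to pass to weak limits is the idea behind the closedness results
of \cite{Ba09,S11,ACS14}. The Fej\'er estimate and Opial's uniqueness argument
\cite{O67} are classical. Our contribution is the direct argument that combines
these ideas in the delayed, inexact setting, and we prove every piece of it
below.

\section{Mathematical Preliminaries}

\subsection{Notation}

Fix $\gamma>0$ and put $G_n=I$. The iterates lie in
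$\bH=\cH_0\times\dots\times\cH_{n-1}$, whose points we write as
$p=(z,w_1,\dots,w_{n-1})$, with the Hilbert norm
\[
\|p\|^2=\gamma\|z\|^2+\sum_{i=1}^{n-1}\|w_i\|^2 .
\]
For any such point we set $w_n=-\sum_{i=1}^{n-1}G_i^*w_i$, an empty sum being
zero. Let $\cK=\cH_1\times\dots\times\cH_n$ carry the usual product inner
product. Define bounded linear maps $A,B:\bH\to\cK$ and an operator $T$ on
$\cK$ by
\[
Ap=(G_1z,\dots,G_nz),\qquad Bp=(w_1,\dots,w_n),\qquad
Tx=T_1x_1\times\dots\times T_nx_n .
\]
The choice of $w_n$ gives
\begin{equation}\label{orth}
\ip{Ap}{Bp}=\Big\langle z,\sum_{i=1}^nG_i^*w_i\Big\rangle=0 .
\end{equation}

\subsection{Main Assumptions Regarding Problem (\ref{prob})}

The \emph{extended solution set} of \eqref{prob} is
\[
\cS=\{p\in\bH: w_i\in T_i(G_iz),\ i=1,\dots,n\}=\{p\in\bH: Bp\in T(Ap)\}.
\]
The solutions of \eqref{prob} are the first components of the points of $\cS$.

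\begin{assumption}\label{as:prob}
The maps $G_i$ are bounded and linear, and $\cS\neq\emptyset$. The set
$\{1,\dots,n\}$ is the disjoint union of $\IF$ and $\IB$. For $i\in\IF$, the
operator $T_i:\cH_i\to\cH_i$ is everywhere defined, monotone and
$L_i$-Lipschitz. For $i\in\IB$, the operator $T_i$ is maximal monotone.
\end{assumption}

In particular, $T$ is monotone. Apart from elementary Hilbert space facts, we
use only Minty's theorem \cite{Mi62}, which is already needed to define the
algorithm: if $T_i$ is maximal monotone and $\rho>0$, then every
$\xi\in\cH_i$ equals $x+\rho y$ for exactly one pair $(x,y)$ with $y\in T_ix$.

\subsection{The Hyperplane}

For $x,y\in\cK$, define the separator
\[
\varphi_{x,y}(p)=\ip{Ap-x}{y-Bp}.
\]
If $y\in Tx$, monotonicity gives $\varphi_{x,y}\leq0$ on $\cS$. By
\eqref{orth} the quadratic term vanishes, leaving
\begin{equation}\label{affine}
\varphi_{x,y}(p)=\Big\langle z,\sum_{i=1}^nG_i^*y_i\Big\rangle
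+\sum_{i=1}^{n-1}\ip{w_i}{x_i-G_ix_n}-\ip{x}{y}.
\end{equation}
Thus $\varphi_{x,y}$ is affine and continuous, and hence weakly continuous.

\section{The Algorithm}

A \emph{step} on $T_i$ from the input $(\theta,\omega)\in\cH_i^2$, with
stepsize $\rho>0$, returns the point $(x,y)$ of the graph of $T_i$ given by
\begin{align}
x+\rho y&=\theta+\rho\omega+e, & y&\in T_ix, &&\text{if } i\in\IB,\label{back}\\
x&=\theta-\rho(T_i\theta-\omega), & y&=T_ix, &&\text{if } i\in\IF.\label{forw}
\end{align}
The vector $e$ models inexact evaluation of the resolvent. We call it
\emph{$\sigma$-admissible} if
\begin{equation}\label{err}
\ip{\theta-x}{e}\geq-\sigma\|\theta-x\|^2
\qquad\text{and}\qquad
\ip{e}{y-\omega}\leq\rho\sigma\|y-\omega\|^2 .
\end{equation}

The following is \cite[Algorithm~2]{JE}. Its parameters are the active sets
$I_k\subseteq\{1,\dots,n\}$, the delayed indices $d(i,k)\in\{1,\dots,k\}$, the
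stepsizes $\rho_i^k>0$, the errors $e_i^k$, and the relaxation factors
$\beta_k\in[\underline\beta,\overline\beta]\subset(0,2)$.

\begin{algo}\label{alg}
Start from any $p^1\in\bH$ and $x^0,y^0\in\cK$. For $k=1,2,\dots$:
\begin{enumerate}
\item For $i\in I_k$, obtain $(x_i^k,y_i^k)$ by a step on $T_i$ from
$(G_iz^{d(i,k)},w_i^{d(i,k)})$ with stepsize $\rho_i^{d(i,k)}$, and with error
$e_i^k$ if $i\in\IB$. For $i\notin I_k$, keep
$(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.
\item Put $\varphi_k=\varphi_{x^k,y^k}$ and compute
\[
u_i^k=x_i^k-G_ix_n^k\quad(i<n),\qquad
v^k=\sum_{i=1}^nG_i^*y_i^k,\qquad
\pi_k=\gamma^{-1}\|v^k\|^2+\sum_{i=1}^{n-1}\|u_i^k\|^2 .
\]
\item If $\pi_k>0$, set
\begin{equation}\label{update}
p^{k+1}=p^k-\frac{\beta_k\max\{0,\varphi_k(p^k)\}}{\pi_k}\,
\big(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k\big).
\end{equation}
If $\pi_k=0$ and $I_1\cup\dots\cup I_k=\{1,\dots,n\}$, stop and return
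$p^{k+1}=(x_n^k,y_1^k,\dots,y_{n-1}^k)$. In the remaining case, set
$p^{k+1}=p^k$.
\end{enumerate}
\end{algo}

\section{Convergence Analysis}

\subsection{Algorithm Assumptions}

\begin{assumption}\label{as:async}
There are integers $M\geq1$ and $D\geq0$ such that any $M$ consecutive sets
$I_k$ cover $\{1,\dots,n\}$, and $k-d(i,k)\leq D$ whenever $i\in I_k$.
\end{assumption}

\begin{assumption}\label{as:step}
We have $\inf_k\rho_i^k>0$ for all $i$, $\sup_k\rho_i^k<\infty$ for $i\in\IB$,
and $\limsup_k\rho_i^k<1/L_i$ for $i\in\IF$, where $1/0=\infty$.
\end{assumption}

\begin{assumption}\label{as:err}
For some $\sigma\in[0,1)$, the error in every backward step performed by the
algorithm is $\sigma$-admissible.
\end{assumption}

Assumptions \ref{as:prob}--\ref{as:err} follow from the assumptions with the
same numbers in \cite{JE}, where the sequences $\{e_i^k\}$ are also required to
be bounded.

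\subsection{Main Result}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:prob}--\ref{as:err} hold. If Algorithm~\ref{alg} stops,
it returns a point of $\cS$. If it does not stop, then $p^k$ converges weakly
to some $\bar p=(\bar z,\bar w_1,\dots,\bar w_{n-1})\in\cS$, and
\[
x_i^k\wto G_i\bar z,\qquad y_i^k\wto\bar w_i\qquad(i=1,\dots,n).
\]
For $i=n$ this says that $x_n^k\wto\bar z$ and
$y_n^k\wto-\sum_{i=1}^{n-1}G_i^*\bar w_i$.
\end{theorem}

The proof rests on one lemma. We apply it first to the steps of the algorithm
and then to a step from a weak cluster point.

\subsection{A Preliminary Lemma}

\begin{lemma}\label{lem:step}
Let $\sigma\in[0,1)$. Suppose that $(x,y)$ is given either by \eqref{back} with
a $\sigma$-admissible error, or by \eqref{forw} with $\rho L_i\leq\sigma$. Then
$a=\theta-x$ and $b=y-\omega$ satisfy
\[
2\ip{a}{b}\geq(1-\sigma)\big(\rho^{-1}\|a\|^2+\rho\|b\|^2\big).
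\]
\end{lemma}

\begin{proof}
In case \eqref{back} we have $e=\rho b-a$, so the conditions \eqref{err} read
$\ip{a}{b}\geq(1-\sigma)\rho^{-1}\|a\|^2$ and
$\ip{a}{b}\geq(1-\sigma)\rho\|b\|^2$. Add them. In case \eqref{forw} we have
$\rho b-a=\rho(T_ix-T_i\theta)$, so
\[
\|\rho b-a\|^2\leq\sigma^2\|a\|^2\leq\sigma\big(\|a\|^2+\rho^2\|b\|^2\big).
\]
Expand the left side and divide by $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Once every operator has been processed, $y^k\in Tx^k$. If the algorithm stops
at iteration $k$, then $\pi_k=0$ says that the returned point satisfies
$Ap^{k+1}=x^k$ and $Bp^{k+1}=y^k$, so it lies in $\cS$. Suppose from now on
that the algorithm does not stop. Then $y^k\in Tx^k$ and $\pi_k>0$ for all
$k\geq M$.

\proofpart{Part 1. The moves tend to zero}
Let $k\geq M$, let $\hat p^k$ be the projection of $p^k$ onto the halfspace
$\{\varphi_k\leq0\}$, and put $\delta_k=\|\hat p^k-p^k\|$. By \eqref{affine},
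the gradient of $\varphi_k$ in $\bH$ is
$(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k)$, whose squared norm is $\pi_k$. So
\eqref{update} says that $p^{k+1}=p^k+\beta_k(\hat p^k-p^k)$. Each $p\in\cS$
lies in the halfspace, whence $\ip{p-\hat p^k}{p^k-\hat p^k}\leq0$, that is,
$\ip{p^k-p}{\hat p^k-p^k}\leq-\delta_k^2$. Therefore
\[
\|p^{k+1}-p\|^2\leq\|p^k-p\|^2-\beta_k(2-\beta_k)\,\delta_k^2 .
\]
It follows that $\|p^k-p\|$ converges for every $p\in\cS$. Since
$\cS\neq\emptyset$ and
$\beta_k(2-\beta_k)\geq\underline\beta(2-\overline\beta)>0$, the sequence
$\{p^k\}$ is bounded and $\sum_k\delta_k^2<\infty$.

\proofpart{Part 2. The residuals tend to zero}
Put $N=M+D$ and let $k\geq M+N$. By Assumption~\ref{as:async}, the pair
$(x_i^k,y_i^k)$ came from a step with input
$(\theta_i^k,\omega_i^k)=(G_iz^{l},w_i^{l})$ and stepsize $\rho_i^l$, for some
$l=l(i,k)\in[k-N,k]$. Define vectors of $\cK$ by
\[
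a^k=\theta^k-x^k,\qquad b^k=y^k-\omega^k,\qquad
s^k=A\hat p^k-\theta^k,\qquad t^k=\omega^k-B\hat p^k,
\]
and let $r_k$ and $\varepsilon_k$ be the norms of $(a^k,b^k)$ and $(s^k,t^k)$
in $\cK\times\cK$. The $i$th components of $s^k$ and $-t^k$ are those of
$A(\hat p^k-p^{l})$ and $B(\hat p^k-p^{l})$, and
$\|\hat p^k-p^l\|\leq2\sum_{j=l}^k\delta_j$. Hence, for a constant $C$,
\begin{equation}\label{drift}
\varepsilon_k\leq C\sum_{j=k-N}^k\delta_j\to0 .
\end{equation}

By Assumption~\ref{as:step}, all the stepsizes lie in a compact subinterval of
$(0,\infty)$. Increasing $\sigma$ within $[0,1)$ preserves \eqref{err}, so we
may also suppose that $\rho_i^lL_i\leq\sigma$ for all $i\in\IF$ and all large
$l$. Summing Lemma~\ref{lem:step} over $i$ gives a constant $c>0$ with
\begin{equation}\label{acute}
\ip{a^k}{b^k}\geq c\,r_k^2\qquad\text{for all large }k .
\end{equation}
For these $k$, evaluate the separator at $\hat p^k$ and use the Cauchy--Schwarz
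inequality:
\begin{equation}\label{key}
0\geq\varphi_k(\hat p^k)=\ip{a^k+s^k}{b^k+t^k}
\geq c\,r_k^2-r_k\varepsilon_k-\tfrac12\varepsilon_k^2 .
\end{equation}
Thus $(1+2c)r_k^2\leq(r_k+\varepsilon_k)^2$, and so
\begin{equation}\label{linear}
r_k\leq\frac{\varepsilon_k}{\sqrt{1+2c}-1}\to0 .
\end{equation}
Since also $\delta_k\to0$, we conclude that
\begin{equation}\label{resid}
\begin{aligned}
Ap^k-x^k&=a^k+s^k-A(\hat p^k-p^k)\to0,\\
y^k-Bp^k&=b^k+t^k+B(\hat p^k-p^k)\to0 .
\end{aligned}
\end{equation}

\proofpart{Part 3. Weak convergence}
The bounded sequence $\{p^k\}$ has weakly convergent subsequences. Let $\bar p$
be the limit of any one of them. Choose $\rho>0$ with $\rho L_i\leq\frac12$ for
all $i\in\IF$. On each $T_i$, take one error-free step from
$(G_i\bar z,\bar w_i)$ with stepsize $\rho$. This yields $x,y\in\cK$ with
$y\in Tx$. By monotonicity, \eqref{resid} and the boundedness of $\{p^k\}$,
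\[
0\geq\ip{x^k-x}{y-y^k}=\ip{Ap^k-x}{y-Bp^k}+o(1)=\varphi_{x,y}(p^k)+o(1).
\]
As $\varphi_{x,y}$ is weakly continuous, $\varphi_{x,y}(\bar p)\leq0$. But
Lemma~\ref{lem:step} with $\sigma=\frac12$, summed over $i$, gives
\[
4\,\varphi_{x,y}(\bar p)\geq\rho^{-1}\|A\bar p-x\|^2+\rho\|y-B\bar p\|^2 .
\]
Hence $A\bar p=x$ and $B\bar p=y$, so $\bar p\in\cS$.

Let $\tilde p$ be the weak limit of another subsequence. Both limits lie in
$\cS$, so $\|p^k-\bar p\|^2-\|p^k-\tilde p\|^2$ converges by Part~1. This
quantity is a continuous affine function of $p^k$, so its limits along the two
subsequences are $-\|\bar p-\tilde p\|^2$ and $\|\bar p-\tilde p\|^2$. Thus
$\tilde p=\bar p$, and the whole bounded sequence converges weakly to $\bar p$.
Finally, \eqref{resid} gives $x^k\wto A\bar p$ and $y^k\wto B\bar p$. \qed

\section{Extensions}

\subsection{Backtracking Linesearch}

When $L_i$ is unknown, the linesearch of \cite{JE} fixes $\Delta>0$ and halves
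an initial stepsize until the output of \eqref{forw} passes the test
$\ip{\theta-x}{y-\omega}\geq\Delta\|\theta-x\|^2$. The proof above used
Assumptions \ref{as:step} and \ref{as:err} only to obtain \eqref{acute}, so it
also yields \cite[Theorem~2]{JE}.

\begin{corollary}
Let Assumptions \ref{as:prob}, \ref{as:async} and \ref{as:err} hold, and let
Assumption~\ref{as:step} hold for $i\in\IB$. For each $i\in\IF$, use the
linesearch with positive initial stepsizes that either are bounded away from
zero or are each at least the stepsize last accepted for $T_i$. Then every
linesearch terminates, and the conclusions of Theorem~\ref{thm} hold.
\end{corollary}

\begin{proof}
Fix $i\in\IF$. In the notation of Lemma~\ref{lem:step}, every trial satisfies
$\|b-\rho^{-1}a\|\leq L_i\|a\|$, and hence
\[
\ip{a}{b}\geq(\rho^{-1}-L_i)\|a\|^2,\qquad \|b\|\leq(\rho^{-1}+L_i)\|a\| .
\]
By the first inequality, the test is passed whenever $\rho\leq1/(L_i+\Delta)$.
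So the accepted stepsize is at least the smaller of the initial one and
$1/(2L_i+2\Delta)$. Under either rule, using induction for the second, the
accepted stepsizes are bounded away from zero. The second inequality then gives
a constant $\kappa$ such that $\|b\|\leq\kappa\|a\|$ for all accepted steps.
For these steps,
\[
\ip{a}{b}\geq\Delta\|a\|^2\geq\frac{\Delta}{1+\kappa^2}\big(\|a\|^2+\|b\|^2\big).
\]
Together with Lemma~\ref{lem:step} for $i\in\IB$, this proves \eqref{acute}.
\end{proof}

\subsection{Summability of the Residuals}

Rates for synchronous projective splitting are studied in \cite{Ma17,JE19}.
Because \eqref{linear} is linear in $\varepsilon_k$, our proof also gives a
rate for the stopping quantity $\pi_k$ in the presence of blocks and delays.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, if the algorithm does not stop, then
\[
\sum_k\big(\|Ap^k-x^k\|^2+\|y^k-Bp^k\|^2\big)<\infty
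\qquad\text{and}\qquad
\min_{M\leq j\leq k}\pi_j=o(1/k).
\]
\end{corollary}

\begin{proof}
The sequence $\{\delta_k\}$ is square summable. By \eqref{drift} and
\eqref{linear}, so are $\{\varepsilon_k\}$ and $\{r_k\}$, and the identities in
\eqref{resid} give the first claim. Since
\[
u_i^k=(x_i^k-G_iz^k)-G_i(x_n^k-z^k),\qquad
v^k=\sum_{i=1}^nG_i^*(y_i^k-w_i^k),
\]
it follows that $\sum_k\pi_k<\infty$. The running minima are then nonincreasing
and summable, and hence $o(1/k)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACS14} Alotaibi, A., Combettes, P.L., Shahzad, N.: Solving coupled
composite monotone inclusions by successive Fej\'er approximations of their
Kuhn--Tucker set. SIAM J. Optim. \textbf{24}, 2076--2095 (2014)

\bibitem{AGM20} Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error
inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878
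(2020)

\bibitem{ANM25} Alves, M.M., Navarro Caballero, J.E., Marcavillaca, R.T.: An
inexact inertial projective splitting algorithm with strong convergence.
arXiv:2507.05382 (2025)

\bibitem{Ba09} Bauschke, H.H.: A note on the paper by Eckstein and Svaiter on
``General projective splitting methods for sums of maximal monotone
operators''. SIAM J. Control Optim. \textbf{48}, 2513--2515 (2009)

\bibitem{B21} B\`ui, M.N.: Projective splitting as a warped proximal algorithm.
arXiv:2106.02661 (2021)

\bibitem{BC20} B\`ui, M.N., Combettes, P.L.: Warped proximal iterations for
monotone inclusions. J. Math. Anal. Appl. \textbf{491}, 124315 (2020)

\bibitem{BC21} B\`ui, M.N., Combettes, P.L.: A warped resolvent algorithm to
construct Nash equilibria. arXiv:2101.00532 (2021)

\bibitem{C24} Combettes, P.L.: The geometry of monotone operator splitting
methods. Acta Numer. \textbf{33}, 487--632 (2024)

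\bibitem{CE18} Combettes, P.L., Eckstein, J.: Asynchronous block-iterative
primal-dual decomposition methods for monotone inclusions. Math. Program.
\textbf{168}, 645--672 (2018)

\bibitem{E17} Eckstein, J.: A simplified form of block-iterative operator
splitting and an asynchronous algorithm resembling the multi-block alternating
direction method of multipliers. J. Optim. Theory Appl. \textbf{173}, 155--182
(2017)

\bibitem{ES08} Eckstein, J., Svaiter, B.F.: A family of projective splitting
methods for the sum of two maximal monotone operators. Math. Program.
\textbf{111}, 173--199 (2008)

\bibitem{ES09} Eckstein, J., Svaiter, B.F.: General projective splitting
methods for sums of maximal monotone operators. SIAM J. Control Optim.
\textbf{48}, 787--811 (2009)

\bibitem{G21} Giselsson, P.: Nonlinear forward-backward splitting with
projection correction. arXiv:1908.07449 (2019)

\bibitem{JE} Johnstone, P.R., Eckstein, J.: Projective splitting with forward
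steps: asynchronous and block-iterative operator splitting. arXiv:1803.07043
(2018). Published as: Projective splitting with forward steps. Math. Program.
\textbf{191}, 631--670 (2022)

\bibitem{JE19} Johnstone, P.R., Eckstein, J.: Convergence rates for projective
splitting. arXiv:1806.03920 (2018)

\bibitem{Ma17} Machado, M.P.: On the complexity of the projective splitting and
Spingarn's methods for the sum of two maximal monotone operators.
arXiv:1707.08655 (2017)

\bibitem{M26} Madariaga, J.I.: Inexact asynchronous block-iterative primal-dual
decomposition algorithm for monotone inclusions. arXiv:2612.12008 (2026)

\bibitem{MR26} Marcavillaca, R.T., Rold\'an, F.: Inexact warped resolvent
iterations. arXiv:2606.15426 (2026)

\bibitem{Mi62} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space.
Duke Math. J. \textbf{29}, 341--346 (1962)

\bibitem{O67} Opial, Z.: Weak convergence of the sequence of successive
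approximations for nonexpansive mappings. Bull. Amer. Math. Soc. \textbf{73},
591--597 (1967)

\bibitem{SS99} Solodov, M.V., Svaiter, B.F.: A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal
monotone operator. Set-Valued Anal. \textbf{7}, 323--345 (1999)

\bibitem{SS01} Solodov, M.V., Svaiter, B.F.: A unified framework for some
inexact proximal point algorithms. Numer. Funct. Anal. Optim. \textbf{22},
1013--1035 (2001)

\bibitem{S11} Svaiter, B.F.: On weak convergence of the Douglas--Rachford
method. SIAM J. Control Optim. \textbf{49}, 280--287 (2011)

\bibitem{TV15} Tran-Dinh, Q., V\~u, B.C.: A new splitting method for solving
composite monotone inclusions involving parallel-sum operators. Preprint (2015)

\end{thebibliography}

\end{document}
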